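# Can residuals be told from innovations in a nearly nonstationary autoregression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for an epidemic change in the innovations of $y_k=\phi y_{k-1}+\varepsilon_k+a_k$ are computed from least squares residuals, and this substitution has been justified one statistic at a time. We justify it for all statistics at once, for most values of $\phi$. If the innovations have finite variance and finite Fisher information, any event has the same probability for residuals as for innovations, up to a prescribed error, except on a set of values of $\log(1-\phi)$ of bounded Lebesgue measure. The bound depends neither on the event nor on the sample size $n$, while the range considered has length $\log n$. Finite Fisher information is necessary, and the exceptional set cannot be removed. The result persists under epidemics of amplitude $a_n$ and length $\ell^*$ when $a_n^2\ell^*=O(\sqrt{n(1-\phi)})$, and this order is sharp.

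## 1. Introduction

Many tests can decide whether independent observations have a shifted mean on some unknown interval. Examples are the cumulative sums of Levin and Kline [13], their Hölder weighted versions [16], rank and sign statistics [8], and weighted Wilcoxon statistics [17]. When the sequence of interest consists of the innovations of a time series, one applies the test to residuals. One must then prove that its level and power are unaffected.

Consider a sample from the model
$$y_k=\phi y_{k-1}+\varepsilon_k+a_{n,k},\qquad k=1,\dots,n,\quad y_0=0,$$
where $\phi\in(0,1)$ may depend on $n$. The $\varepsilon_k$ are i.i.d. with law $F$, mean zero and finite variance, which we normalize to one. The vector $a=(a_{n,k})_k$ is deterministic. The null hypothesis $H_0$ is $a=0$. Under the epidemic alternative, $a_{n,k}=a_n$ on an interval of length $\ell^*$ and $a_{n,k}=0$ elsewhere, so the Euclidean norm satisfies $|a|^2=a_n^2\ell^*$. Put
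$$u=\varepsilon+a,\qquad \hat\phi=\frac{\sum_k y_ky_{k-1}}{\sum_k y_{k-1}^2},\qquad \hat\varepsilon_k=y_k-\hat\phi y_{k-1},\qquad \gamma_n=n(1-\phi),$$
with $0/0=0$. The process is *nearly nonstationary* if $\phi\to1$ and $\gamma_n\to\infty$.

Markevičiūtė, Račkauskas and Suquet [15] studied the uniform increments statistics
$$T_{\alpha,n}(x)=\max_{\ell}\ \ell^{-\alpha}\max_k\Big|\sum_{j=k+1}^{k+\ell}x_j-\frac{\ell}{n}\sum_{j=1}^nx_j\Big|.$$
Under conditions on the tails of $F$ and the growth of $\gamma_n$, they showed that $T_{\alpha,n}(\hat\varepsilon)$ and $T_{\alpha,n}(\varepsilon)$ have the same null limit. They also obtained consistency results when $|a|^2=o(\gamma_n)$. Markevičiūtė [14] proved related functional limit theorems. For stationary models, results of this kind are classical for the empirical process [4] and for partial sums [3].

The substitution can fail. Box and Pierce [5] showed that residual autocorrelations lose a degree of freedom. For particular measures of serial dependence, recent work restores the i.i.d. limit by sample splitting [6, 20]. Each of these results treats a specified statistic or process.

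We ask instead whether *any* function of the residual vector can tell it from the innovation vector. Write
$$\phi=\phi_s=1-e^{-s},\qquad s_n^*=\log\frac{n}{1+|a|^4},$$
so that $s<s_n^*$ means $\gamma_n>1+|a|^4$. Let $P_n$ be the law of $u$, and let $Q_{n,s}$ be the law of $\hat\varepsilon$ when $\phi=\phi_s$. Our main result is that, if $F$ has finite Fisher information, then for each $\delta>0$
$$\operatorname{Leb}\big\{s\in(0,s_n^*):\ |Q_{n,s}(B)-P_n(B)|>\delta\big\}\le C(\delta,F)\tag{1}$$
for all $n$, all $a$ and all Borel sets $B\subset\mathbb R^n$. The constant is not explicit. Since a prescribed sequence $\phi_n$ may be exceptional, (1) does not imply the theorems of [15]. Theorem 2.4 shows that no statement covering all statistics can hold along a prescribed sequence.

The reason for (1) is the following. The normal equation says that $\hat\phi$ is a root of the polynomial
$$\Pi_x(\psi)=\sum_{j\ge1}\psi^{j-1}\sum_{k>j}x_kx_{k-j},\qquad x=\hat\varepsilon.$$
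For white noise, this polynomial has many real roots near $1$. Each root exhibits the white noise as the exact residual vector of some autoregressive sample. We write the density of the residuals as a sum over these roots and prove a law of large numbers for that sum.

The same polynomial appears in tests of white noise against ARMA(1,1) [10, 1]. Its Gaussian limit near $1$ also governs the real roots of polynomials with i.i.d. coefficients [7]. The role of Fisher information parallels Shepp's dichotomy [18] for deterministic translates of an i.i.d. sequence.

**Definition 1.1.** The Fisher information of $F$ is
$$I=\sup_g\frac{(\mathbb Eg'(\varepsilon_1))^2}{\mathbb Eg(\varepsilon_1)^2},$$
where $g$ ranges over compactly supported $C^1$ functions with nonzero denominator.

By [11, Chapter 4], $I<\infty$ if and only if $F$ has an absolutely continuous density $f$ whose score $\lambda=-f'/f$ lies in $L^2(F)$. In that case $\mathbb E\lambda(\varepsilon_1)=0$, $\mathbb E\varepsilon_1\lambda(\varepsilon_1)=1$ and $\mathbb E\lambda(\varepsilon_1)^2=I\ge1$. Normal, Laplace and Student laws have finite information. Uniform and discrete laws do not.

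**Definition 1.2.** Compact intervals $J_n$ are *admissible* if $\min J_n\to\infty$ and $s_n^*-\max J_n\to\infty$.

Under $H_0$, this means that the process is nearly nonstationary uniformly over $J_n$. Enlarging $J_n$ by a fixed amount preserves admissibility.

Throughout, $n$ may run along a subsequence. We write $d(P,Q)=\sup_B|P(B)-Q(B)|$ and $Q_{n,A}=\operatorname{Leb}(A)^{-1}\int_AQ_{n,s}\,ds$.

Section 2 treats the null hypothesis and Section 3 the alternative. The two technical lemmas are proved in the appendices.

## 2. Behavior of residuals under the null hypothesis

The lemmas of this section allow a general $a$, since they are needed again in Section 3. Let $X$ and $X^*$ be independent centered stationary Gaussian processes with smooth paths and covariance
$$\varrho(v)=1/\cosh(v/2).$$
The main step is the following lemma, proved in Appendix B.

**Lemma 2.1.** *Let $I<\infty$ and let $J_n$ be admissible.*

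*a) If $A_n\subset J_n$ are Borel sets with $\operatorname{Leb}(A_n)\to\infty$, then $d(Q_{n,A_n},P_n)\to0$.*

*b) If $J_n$ has fixed length $L>0$, then $d(Q_{n,J_n},P_n)\to\mathbb E(1-\Theta_L)_+$, where*
$$\Theta_L=\frac1L\sqrt{\frac{2\pi}{I}}\sum_{v\in[0,L]:\,X(v)=0}\frac{1}{|X'(v)|}\exp\Big(\frac{I-1}{2I}X^*(v)^2\Big).$$

The second lemma needs some notation. Let $S$ be the shift $Sx=(0,x_1,\dots,x_{n-1})$, and set
$$R_\phi=\sum_{j\ge1}\phi^{j-1}S^j,\qquad \kappa_s=\sqrt{2e^s/n},\qquad M_s=\kappa_se^{-s}R_{\phi_s},\qquad \xi_s(x)=\langle x,M_sx\rangle.$$
Then $\Pi_x(\psi)=\langle x,R_\psi x\rangle$, and $\xi_s(x)$ is a positive multiple of $\Pi_x(\phi_s)$. With $\kappa=\max_{s\in J_n}\kappa_s$, admissibility gives $(1+|a|^2)\kappa\to0$.

If $\phi=\phi_r$, then $Sy=R_{\phi_r}u$. Hence, whenever $M_ru\ne0$,
$$\hat\varepsilon=\mathcal R_r(u):=u-\tau_r(u)M_ru,\qquad 1-\hat\phi=e^{-r}\big(1-\kappa_r\tau_r(u)\big),\qquad \tau_r(x):=\frac{\xi_r(x)}{|M_rx|^2}.\tag{2}$$

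Let $\mathcal G$ consist of the functions $g=g_0-\mathbb Eg_0(\varepsilon_1)$ with $g_0\in C_c^\infty(\mathbb R)$. For $g\in\mathcal G$, applied coordinatewise, define
$$\zeta_s(x)=\langle g(x-a),M_sx\rangle,\qquad Z_g=\mu_gX+\sigma_gX^*,$$
where $\mu_g=\mathbb E\varepsilon_1g(\varepsilon_1)$ and $\sigma_g^2=\mathbb Eg(\varepsilon_1)^2-\mu_g^2$. A prime on $\xi_s$, $\zeta_s$ or $M_s$ denotes the derivative in $s$.

**Lemma 2.2.** *Let $J_n$ be admissible, let $r=r_n$ and $s=s_n$ lie in $J_n$, and let $g\in\mathcal G$. No assumption on $I$ is made.*

*a) We have $|M_ru|\to1$ in probability, $\tau_r(u)=\xi_r(u)+o_P(1)$, and*
$$\zeta_s(\mathcal R_ru)=\zeta_s(u)-\varrho(r-s)\,\tau_r(u)\,\mathbb Eg'(\varepsilon_1)+o_P(1).$$

*b) As functions of $v$, in distribution in $C^1$ on compact intervals,*
$$\big(\xi_{r+v}(u),\zeta_{r+v}(u)\big)\to\big(X(v),Z_g(v)\big),\qquad \xi_{r+v}(\mathcal R_ru)\to X(v)-\varrho(v)X(0).$$
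*Almost surely, all zeros of $X$ and of $X-\varrho X(0)$ are simple.*

The proof is in Appendix A. As the sequences are arbitrary, the conclusions are uniform over $J_n$.

**Theorem 2.3.** *Assume $H_0$. If $I<\infty$, then for every $\delta>0$ there is a finite $C(\delta,F)$ such that (1) holds for all $n$ and $B$.*

*If $I=\infty$, this fails for every $\delta\in(0,1)$. More precisely, for any $\eta>0$ and any admissible $J_n$ of fixed length $L\ge1$, there are sets $B_n$ such that, for large $n$,*
$$P_n(B_n)\le\eta,\qquad \inf_{r\in J_n}Q_{n,r}(B_n)\ge1-\eta.$$

*Proof.* Let $I<\infty$. Suppose that, along some sequence of pairs $(n,B)$, the set in (1) has measure $m_n\to\infty$. Then $n\to\infty$. Replacing $B$ by its complement if necessary, we may assume that $Q_{n,s}(B)-P_n(B)>\delta$ on at least half of this set. From that half, remove the points within $m_n/8$ of $0$ or of $s_n^*$. The remaining set $A_n$ has measure at least $m_n/4$, lies in an admissible interval, and satisfies $d(Q_{n,A_n},P_n)\ge\delta$. This contradicts Lemma 2.1 a).

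Now let $I=\infty$ and $0<\nu<1/10$. By Definition 1.1, followed by smoothing and centering, there is $g\in\mathcal G$ with $\mathbb Eg'(\varepsilon_1)=1$ and $\mathbb Eg(\varepsilon_1)^2\le\nu^2$. Take
$$B_n=\{x:\max_{s\in J_n}|\zeta_s(x)|\ge\eta\}.$$
By Lemma 2.2 b), $\limsup P_n(B_n)\le\mathbb P(\nu\max_{[0,L]}|X|\ge\eta)$, which is less than $\eta$ for small $\nu$. On the other hand,
$$\zeta_r(\mathcal R_r\varepsilon)=\zeta_r(\varepsilon)-\xi_r(\varepsilon)+o_P(1).$$
This has a centered normal limit with standard deviation at least $1-\nu>0.9$. Such a law gives mass less than $\eta$ to $[-\eta,\eta]$. ∎

The exceptional set can be placed anywhere, and over a bounded window the best possible test can be evaluated exactly.

**Theorem 2.4.** *Assume $H_0$, and let $J_n$ be admissible of fixed length $L\ge0$.*

*a) There are sets $B_n$ with $\inf_{r\in J_n}Q_{n,r}(B_n)\to1$ and $\limsup P_n(B_n)\le L/(2\pi)$. In particular, $d(Q_{n,r_n},P_n)\to1$ along every nearly nonstationary sequence.*

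*b) If $I<\infty$ and $L>0$, the smallest sum of the two error probabilities in testing $P_n$ against $Q_{n,J_n}$ tends to $\mathbb E\min(1,\Theta_L)$.*

*Proof.* Let $B_n$ be the set of $x$ for which $s\mapsto\xi_s(x)$ vanishes within $\sqrt\kappa$ of $J_n$. By (2) and Lemma 2.2, with probability tending to one $\hat\phi=\phi_{\hat s}$ with $\hat s=r+O_P(\kappa)$. The normal equation gives $\xi_{\hat s}(\hat\varepsilon)=0$, so $Q_{n,r}(B_n)\to1$ uniformly.

For any $\eta>0$, Lemma 2.2 b) bounds $\limsup P_n(B_n)$ by the expected number of zeros of $X$ in $[-\eta,L+\eta]$. By Rice's formula [2], this number is $(L+2\eta)\sqrt{-\varrho''(0)}/\pi=(L+2\eta)/(2\pi)$. This proves a).

The smallest sum of errors is $1-d(Q_{n,J_n},P_n)$, so b) follows from Lemma 2.1 b). ∎

## 3. Behavior of residuals under the epidemic alternative

Under the alternative, $P_n(B)$ is the power that the rejection region $B$ would have if the shifted innovations were observed.

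**Theorem 3.1.** *If $I<\infty$, the constant $C(\delta,F)$ can be chosen so that (1) holds for all $n$, all $a\in\mathbb R^n$ and all Borel sets $B$.*

*Proof.* Repeat the first part of the proof of Theorem 2.3 along a sequence of triples $(n,a,B)$. Lemma 2.1 allows $a$ to vary with $n$. ∎

**Corollary 3.2.** *Let $I<\infty$, let $T_n:\mathbb R^n\to\mathbb R$ be any Borel function, and let $\gamma_n=n^\beta$. The set of $\beta\in(0,1)$ for which*
$$\sup_z\big|\mathbb P(T_n(\hat\varepsilon)\le z)-\mathbb P(T_n(\varepsilon+a)\le z)\big|>\delta$$
*has Lebesgue measure at most $\big(4\delta^{-1}C(\delta/2,F)+\log(1+|a|^4)\big)/\log n$.*

*Proof.* Let $k=\lceil2/\delta\rceil$, and let $z_1,\dots,z_{k-1}$ be quantiles of $T_n(u)$ of orders $i/k$. Apply (1), with tolerance $\delta/2$, to the sets $\{T_n<z_i\}$ and $\{T_n\le z_i\}$. There are at most $4/\delta$ of them. For $s\in(0,s_n^*)$ outside their exceptional sets, the supremum is at most $\delta/2+1/k\le\delta$. Finally, $s=(1-\beta)\log n$. ∎

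Thus every test mentioned in the introduction keeps its level, up to $\delta$, for all but a vanishing proportion of the exponents $\beta$. The same is true of its power against any given epidemic with $a_n^2\ell^*\le n^{o(1)}$. This includes $T_{\alpha,n}$ for every $\alpha$, with no tail condition beyond finite variance, whether or not a limit law exists.

The restriction $\gamma_n>1+|a|^4$ is stronger than the condition $|a|^2=o(\gamma_n)$ used for $T_{\alpha,n}$ in [15]. For arbitrary statistics, its order cannot be improved.

**Theorem 3.3.** *Let $J_n=[s_n,s_n+L]$ with $L$ fixed, $s_n\to\infty$ and $\gamma_n=ne^{-s_n}\to\infty$. Consider an epidemic with*
$$\ell^*e^{-s_n}\to\infty,\qquad a_n^2\ell^*/\sqrt{\gamma_n}\to\infty,\qquad a_n^2\ell^*=o(\gamma_n).$$
*Then there are sets $B_n$ with $P_n(B_n)\to0$ and $\inf_{r\in J_n}Q_{n,r}(B_n)\to1$.*

*Proof.* Here $\kappa|a|\to0$ and $\kappa|a|^2\to\infty$. Let $B_n$ be the set of $x$ for which $\xi_s(x)$ vanishes somewhere on $[s_n-1,s_n+L+1]$. On this interval, write
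$$\xi_s(u)=\xi_s(\varepsilon)+\langle(M_s+M_s^\top)a,\varepsilon\rangle+\kappa_sa_n^2e^{-s}\sum_{j<\ell^*}(\ell^*-j)\phi_s^{j-1}.$$
The first term is uniformly $O_P(1)$, by Lemma 2.2 with zero drift. The second term and its derivative have $L^2$ norm $O(\kappa|a|)$ by (4) below, so it is uniformly $o_P(1)$. The third term is $(1+o(1))\kappa_s|a|^2\to\infty$. Hence $P_n(B_n)\to0$.

Moreover $|M_ru|=|M_r\varepsilon|+o(1)\to1$ in probability, so $\kappa_r\tau_r(u)=O_P(\kappa^2|a|^2)=o_P(1)$. By (2), with probability tending to one the function $s\mapsto\xi_s(\hat\varepsilon)$ has a zero within distance $1$ of $r$. Hence $Q_{n,r}(B_n)\to1$ uniformly. ∎

## Appendix A. Proof of Lemma 2.2

We write $J=J_n$. Estimates are uniform in $r,s\in J$. The operator norm is $\|\cdot\|$ and the Hilbert–Schmidt norm is $\|\cdot\|_2$.

### A.1. Estimates for quadratic forms

Summing a geometric series gives
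$$(M_r^\top M_s)_{kk}=(1+o(1))\,\varrho(r-s)\,\frac{1-(\phi_r\phi_s)^{n-k}}{n}.\tag{3}$$
With $\bar\phi=\phi_{\max J}$, we have $n^{-1}\sum_k\bar\phi^{\,2(n-k)}\le\kappa^2$. Therefore $\operatorname{tr}(M_r^\top M_s)=\varrho(r-s)+o(1)$.

The matrix $K_s=e^{-s}R_{\phi_s}$ satisfies $\|K_s\|\le1$ and $K_s'=K_s^2-K_s$, and $M_s'=M_s(K_s-\tfrac12)$. So $\|M_s\|\le\kappa_s$, and for each fixed order of derivative $i\ge0$,
$$\|M_s^{(i)}\|=O(\kappa_s),\qquad \|M_s^{(i)}\|_2=O(1).\tag{4}$$

Call a sequence of deterministic strictly lower triangular matrices $N$ *diffuse* if $\|N\|=O(\kappa)$ and $\|N\|_2=O(1)$. Note that $(Nu)_k$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$.

**Lemma A.1.** *Let $N$ and $\tilde N$ be diffuse.*

*a) We have $|Na|\to0$, $\langle a,Nu\rangle\to0$ in $L^2$, and $\max_k|(Nu)_k|\to0$ in probability.*

*b) For $h\in L^1(F)$,*
$$\sum_kh(\varepsilon_k)(Nu)_k(\tilde Nu)_k=\mathbb Eh(\varepsilon_1)\operatorname{tr}(N^\top\tilde N)+o_P(1).$$

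*c) For centered $g\in L^2(F)$,*
$$\mathbb E\langle g(\varepsilon),Nu\rangle^2=\mathbb Eg(\varepsilon_1)^2\big(\|N\|_2^2+|Na|^2\big).$$
*Finitely many such variables converge jointly to a centered normal vector with covariances $\mathbb E[g(\varepsilon_1)\tilde g(\varepsilon_1)]\lim\operatorname{tr}(N^\top\tilde N)$, if these limits exist.*

*Proof.* The first two claims of a) follow from $(1+|a|^2)\kappa\to0$. By truncation, write $\varepsilon=\varepsilon'+\varepsilon''$ with centered i.i.d. coordinates, where $\varepsilon'_1$ is bounded and $\varepsilon''_1$ has arbitrarily small variance. Then $\mathbb E|N\varepsilon''|^2=\|N\|_2^2\operatorname{Var}\varepsilon_1''$, while
$$\sum_k\mathbb E(N\varepsilon')_k^4\le C\|N\|^2\|N\|_2^2\to0,\qquad \operatorname{Var}\langle N\varepsilon',\tilde N\varepsilon'\rangle\le C\|N^\top\tilde N\|_2^2\to0.$$
This proves a), and b) for $h=1$.

For bounded centered $h$, the sum in b) is a martingale whose predictable variation is at most $C\max_k(Nu)_k^2\,|\tilde Nu|^2=o_P(1)$. It therefore tends to zero in probability. Approximation in $L^1(F)$ gives the general case.

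The identity in c) is orthogonality of martingale differences. The convergence follows from the martingale central limit theorem [9, Corollary 3.1]. Indeed, b) gives convergence of the conditional covariances, and the bound on the maximum in a) gives the conditional Lindeberg condition. ∎

### A.2. Proof of the lemma

Lemma A.1 gives the first two claims of a) and the finite-dimensional convergence of $(\xi_{r+v}(u),\zeta_{r+v}(u))$. In particular, $\tau=\tau_r(u)=O_P(1)$.

With $z=M_ru$, we have
$$\zeta_s(\mathcal R_ru)-\zeta_s(u)=\langle g(\varepsilon-\tau z)-g(\varepsilon),M_su\rangle-\tau\langle g(\varepsilon-\tau z),M_sz\rangle.$$
By Taylor's formula, the first term is
$$-\tau\sum_kg'(\varepsilon_k)z_k(M_su)_k+O\big(\tau^2|z|^2\max_k|(M_su)_k|\big).$$
The second term is $-\tau\langle g(\varepsilon),M_sM_ru\rangle+O(\tau^2\kappa|z|^2)$. It is $o_P(1)$ because $\|M_sM_r\|_2=O(\kappa)$. Lemma A.1 now yields a).

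Next,
$$\xi_s(\mathcal R_ru)=\xi_s(u)-\tau\big(\langle M_ru,M_su\rangle+\langle u,M_sM_ru\rangle\big)+\tau^2\langle M_ru,M_sM_ru\rangle.\tag{5}$$
This gives the remaining finite-dimensional limits. By (4) and Lemma A.1, $\zeta_s(u)$ and the four quadratic forms in (5) are bounded in $L^1$, together with their first three $s$-derivatives. Their $C^2$ norms on intervals of fixed length are thus bounded in probability, which gives tightness in $C^1$.

Bulinskaya's lemma [2, Chapter 1] says that a $C^1$ process with locally uniformly bounded one-dimensional densities almost surely has no multiple zero. It applies to $X$, and to $X-\varrho X(0)$ away from $0$. At $0$, the latter process has derivative $X'(0)\neq0$ almost surely. ∎

## Appendix B. Proof of Lemma 2.1

The argument is a truncated second moment method, as used in minimax testing [12]. The difficulty is that the likelihood ratio is a sum over random zeros, weighted by an arbitrary Borel set. Weak convergence does not control such a sum. We control it by an integration by parts in the style of Malliavin calculus.

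### B.1. A cutoff and two inequalities

Put $\omega(z)=\min(1,(2-|z|)_+)$ and
$$\Delta(x)=\max_{r,s\in J}\max\Big\{|\langle M_rx,M_sx\rangle-\varrho(r-s)|,\ |\langle M_r^\top x,M_s^\top x\rangle-\varrho(r-s)|,\ |\langle x,M_rM_sx\rangle|\Big\}.$$

**Lemma B.1.** *Suppose $\operatorname{Leb}(J)\ge1$. There are functions $\chi=\chi_n:\mathbb R^n\to[0,1]$ with Lipschitz constant $o(1)$, such that $\mathbb P(\chi(u)=1)\to1$ and $\Delta=o(1)$ uniformly on the support of $\chi$.*

*Proof.* Each of the three forms has gradient of norm at most $2\kappa\sqrt{1+\Delta(x)}$. Hence $\sqrt{1+\Delta}$ is $\kappa$-Lipschitz.

We show that $\Delta(\varepsilon)=o_P(1)$. By (3), the diagonal part of the first form is
$$(1+o(1))\varrho(r-s)\Big(\frac1n\sum_k\varepsilon_k^2-\frac1n\sum_k(\phi_r\phi_s)^{n-k}\varepsilon_k^2\Big).$$
The subtracted term is at most $n^{-1}\sum_k\bar\phi^{\,2(n-k)}\varepsilon_k^2=o_P(1)$. So the diagonal part is $\varrho(r-s)+o_P(1)$, uniformly in $r,s$. Reversing the coordinates gives the same conclusion for the second form. The third form has no diagonal part.

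Let $H(r,s)$ be any of the three off-diagonal parts. By (4), the $L^2$ norms of $H$, $\partial_rH$, $\partial_sH$ and $\partial_r\partial_sH$ are at most $C\min(\kappa_r,\kappa_s)\le C\sqrt{\kappa_r\kappa_s}$. Therefore
$$\mathbb E\max_{J^2}|H|\le\mathbb E\iint_{J^2}\big(|H|+|\partial_rH|+|\partial_sH|+|\partial_r\partial_sH|\big)\le C\Big(\int_J\sqrt{\kappa_s}\,ds\Big)^2=O(\kappa).$$

Since $\kappa|a|\to0$, we also have $\Delta(u)=o_P(1)$. Choose $\theta_n\to0$ with $\theta_n\ge\sqrt\kappa$ and $\mathbb P(\Delta(u)\le\theta_n)\to1$, and take $\chi=\omega(\Delta/\theta_n)$. ∎

Let $\pi_\eta(z)=\eta^{-1}(1-|z|/\eta)_+$. For a $C^1$ function $U$ and a continuous $H\ge0$ on an open subset of $\mathbb R$, a change of variable near each simple zero gives
$$\sum_{s:\,U(s)=0\ne U'(s)}\frac{H(s)}{|U'(s)|}\le\liminf_{\eta\to0}\int H(s)\,\pi_\eta(U(s))\,ds.\tag{6}$$

For a given $s$ and a function $\Psi$ on $\mathbb R^n$, write $V\Psi(x)=\langle\nabla\Psi(x),M_sx\rangle$. By Lemma B.1, $V\chi=o(1)$ almost everywhere. On the support of $\chi$,
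$$V\xi_s(x)=|M_sx|^2+\langle x,M_s^2x\rangle=1+o(1).\tag{7}$$

**Lemma B.2.** *Let $0\le\Psi\in W^{1,1}_{\rm loc}(\mathbb R^n)$, with $\Psi$ and $V\Psi$ integrable. Let $U$ be $C^1$ near the support of $\Psi$, with $|VU-1|\le c<1$ on that support. Then, for $0<\eta\le h$,*
$$(1-c)\int\pi_\eta(U)\Psi\le(1+c)\int\pi_h(U)\Psi+\int_{\{|U|\le h\}}|V\Psi|.$$

*Proof.* The primitive $G(z)=\int_{-\infty}^z(\pi_\eta-\pi_h)$ is bounded by $1$ and vanishes outside $[-h,h]$. The linear vector field $M_sx$ has divergence $\operatorname{tr}M_s=0$. Integrating by parts against $\omega(|x|/R)$ and letting $R\to\infty$ gives $\int V(G(U)\Psi)=0$. That is,
$$\int(\pi_\eta-\pi_h)(U)\,(VU)\,\Psi=-\int G(U)\,V\Psi,$$
and the inequality follows. ∎

### B.2. Reduction to two estimates

**The density of the residuals.** Let $p(x)=\prod_kf(x_k-a_{n,k})$. This is the density of $u$, and it is continuous. The sample $y$ has density $p(y-\phi Sy)$.

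Consider the map $y\mapsto x=y-\hat\phi(y)Sy$ on $\{Sy\ne0\}$. Put $A=\mathrm{Id}-\hat\phi S$ and $z=Sy=R_{\hat\phi}x$. The derivative of $\hat\phi$ in a direction $v$ is $(\langle Av,z\rangle+\langle x,Sv\rangle)/|z|^2$. Since $\det A=1$, the Jacobian of the map is
$$1-\langle\nabla\hat\phi,A^{-1}z\rangle=-\frac{\langle x,R_{\hat\phi}^2x\rangle}{|z|^2}=-\frac{\Pi_x'(\hat\phi)}{|R_{\hat\phi}x|^2}.$$
For $n\ge3$, this rational function of $y$ is nonzero at $(1,0,1,0,\dots,0)$, hence almost everywhere.

The regular preimages of $x$ are exactly the vectors $(\mathrm{Id}-\psi S)^{-1}x$, where $\psi$ is a simple real root of $\Pi_x$. The area formula gives, for Borel $H\ge0$,
$$\mathbb EH(\hat\phi,\hat\varepsilon)=\int\sum_\psi H(\psi,x)\frac{|R_\psi x|^2}{|\Pi'_x(\psi)|}\,p\big(x+(\psi-\phi)R_\psi x\big)\,dx.\tag{8}$$

**Averaging over $\phi$.** In case b), put $A_n=J_n$. Choose a continuous $b:\mathbb R\to[0,1]$ with $\int|b-\mathbf 1_{A_n}|\to0$, supported within $1/n$ of $J_n$. In case b), take $b=1$ on $J_n$. From now on, $J$ denotes $J_n$ enlarged by $2$ on both sides.

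Put $m=\int b$, and let $q$ be the density of $m^{-1}\int b(r)Q_{n,r}\,dr$. Then
$$d(Q_{n,A_n},P_n)=\int(p-q)_++o(1).$$

In (8), write $\psi=\phi_s$, $\phi=\phi_r$ and $\psi-\phi=t\kappa_se^{-s}$. Equivalently,
$$r=r_t(s):=s-\log(1+t\kappa_s).$$
At a root, $|R_\psi x|^2/|\Pi_x'(\psi)|=|M_sx|^2/(\kappa_s|\xi_s'(x)|)$. Also $|\partial r/\partial t|=\kappa_s/(1+t\kappa_s)$.

Let $\mathcal Z(x)$ be the set of simple zeros of $s\mapsto\xi_s(x)$ in the interior of $J$, and fix $T\ge1$. Keeping only $s\in\mathcal Z(x)$ and $|t|\le T$, we obtain
$$q(x)\ge\tilde q(x):=\frac{\chi(x)}m\sum_{s\in\mathcal Z(x)}\frac{|M_sx|^2}{|\xi_s'(x)|}\int_{-T}^Tb(r_t(s))\,\frac{p(x+tM_sx)}{1+t\kappa_s}\,dt.$$
By (2), the values of $(s,t)$ corresponding to $\psi=\hat\phi$ are $(r,\tau_r(u))+o_P(1)$. Also $\chi(\hat\varepsilon)\to1$ in probability, since $|\hat\varepsilon-u|=O_P(1)$. Consequently (8) gives
$$\int\tilde q\to1-\delta_T,\qquad \delta_T:=\mathbb P(|X(0)|>T).$$
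Since $\partial_sr_t=1+o(1)$, we also have, uniformly in $|t|\le T$,
$$\int_Jb(r_t(s))\,ds\le(1+o(1))m.\tag{9}$$

**An approximate likelihood ratio.** For an integer $j\ge1$, choose $g\in\mathcal G$ with $\|g-\lambda\|_{L^2(F)}\le1/j$. Set
$$\Lambda_t(z)=e^{-tz-t^2I/2},\qquad w_t=\min(\Lambda_t,j),$$
$$W(x)=\frac1m\sum_{s\in\mathcal Z(x)}\frac1{|\xi_s'(x)|}\int_{-T}^Tb(r_t(s))\,w_t(\zeta_s(x))\,dt.$$
Write $o_*(1)$ for a quantity satisfying $\lim_{j}\limsup_n|\cdot|=0$ with $T$ fixed. In B.3 we prove
$$\int|\tilde q-\chi Wp|=o_*(1).\tag{10}$$
In B.4 we prove that, if $m\to\infty$, there is a function $0\le q^*\le q$ with
$$\int q^*\to1-\delta_T,\qquad \int Wq^*\le1+o_*(1).\tag{11}$$

**Deduction of a).** Define $Y$ by $Yp=\min(Wp,q^*)$, with $Y=0$ where $p=0$. Then
$$\int Yp\ge\int q^*-\int(q-\tilde q)-\int|\tilde q-\chi Wp|\ge1-2\delta_T-o_*(1),$$
and $\int Y^2p\le\int Wq^*\le1+o_*(1)$. Hence
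$$\int(p-q)_+\le\int(1-Y)_+\,p\le\Big(\int(1-Y)^2p\Big)^{1/2}\le\big(4\delta_T+o_*(1)\big)^{1/2}.$$
Let $n$, then $j$, then $T$ tend to infinity.

**Deduction of b).** By (10) and Lemma B.1, $\int(p-q)_+$ differs from $\mathbb E(1-W(u))_+$ by at most $\delta_T+o_*(1)$. Simple zeros vary continuously under $C^1$ perturbations, and $X(0)X(L)\neq0$ almost surely. Lemma 2.2 b) therefore gives
$$W(u)\to\frac1L\sum_{v\in[0,L]:\,X(v)=0}\frac1{|X'(v)|}\int_{-T}^Tw_t(\sigma_gX^*(v))\,dt$$
in distribution. As $j\to\infty$, $\sigma_g^2\to I-1$. Since $\int_{\mathbb R}\Lambda_t(z)\,dt=\sqrt{2\pi/I}\,e^{z^2/(2I)}$, the right side tends almost surely to $\Theta_L$ when $j$ and then $T$ tend to infinity. Bounded convergence proves b).

### B.3. Proof of estimate (10)

Let $s\in J$ and $|t|\le T$. Put
$$p_t(x)=p(x+tM_sx),\qquad w=w_t(\zeta_s),\qquad \Psi=\chi\,|p_t-wp|.$$
The function $p_t$ is a probability density, because $\det(\mathrm{Id}+tM_s)=1$.

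On the support of $\chi$, the factor $|M_sx|^2/(1+t\kappa_s)$ is $1+o(1)$. Replacing it by $1$ changes $\tilde q$ by $o(1)$ in $L^1$. By (6), Fatou's lemma and (9), for any fixed $h\in(0,1)$,
$$\int|\tilde q-\chi Wp|\le o(1)+(2T+o(1))\sup_{s,t}\ \sup_{\eta\le h}\int\pi_\eta(\xi_s)\Psi.\tag{12}$$
By (7), Lemma B.2 applies with $U=\xi_s$. We bound its two terms in turn.

**The first term.** We use Le Cam's likelihood expansion in its martingale form (compare [19]). Put
$$z_k=t(M_su)_k,\qquad Y_k=\sqrt{f(\varepsilon_k+z_k)/f(\varepsilon_k)}-1,$$
and let $\mathbb E_k$ denote expectation given $\varepsilon_1,\dots,\varepsilon_{k-1}$. The function $\sqrt f$ has $L^2$ derivative $-\lambda\sqrt f/2$. Moreover $\max_k|z_k|=o_P(1)$ and $\sum_k z_k^2=t^2+o_P(1)$. Hence
$$\sum_k\mathbb E_k\big(Y_k+\tfrac12z_k\lambda(\varepsilon_k)\big)^2=o_P(1),$$
$$\sum_k\mathbb E_kY_k=-\frac12\sum_k\int\big(\sqrt{f(\cdot+z_k)}-\sqrt f\big)^2=-\frac{t^2I}8+o_P(1).$$
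Together with Lemma A.1, these give $\max_k|Y_k|=o_P(1)$, $\sum_kY_k^2=t^2I/4+o_P(1)$ and
$$\sum_kY_k=-\frac t2\langle\lambda(\varepsilon),M_su\rangle-\frac{t^2I}8+o_P(1).$$
Expanding $2\sum_k\log(1+Y_k)$, we obtain
$$p_t(u)/p(u)=\Lambda_t\big(\langle\lambda(\varepsilon),M_su\rangle\big)+o_P(1).$$

Let $(G_1,G_2)$ be centered normal with the covariance matrix of $(\lambda(\varepsilon_1),g(\varepsilon_1))$. Since $w$ is bounded and $\mathbb E\Lambda_t(G_1)=1$,
$$\int|p_t-wp|=1+\int wp-2\int\min(p_t,wp)=\mathbb E|\Lambda_t(G_1)-w_t(G_2)|+o(1)=o_*(1).\tag{13}$$
This holds along arbitrary sequences $s_n,t_n$, and so uniformly. In particular, $\int\pi_h(\xi_s)\Psi=o_*(1)$ for fixed $h$.

**The second term.** Since $|w_t'|\le Tw_t$,
$$|V\Psi|\le o(1)\,|p_t-wp|+|Vp_t|+w|Vp|+Tw\,\chi|V\zeta_s|\,p.\tag{14}$$
We have $Vp=-\langle\lambda(x-a),M_sx\rangle\,p$ and $Vp_t(x)=(Vp)(x+tM_sx)$. So, by Lemma A.1 c),
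$$\int\frac{(Vp_t)^2}{p_t}=\int\frac{(Vp)^2}p=I+o(1).$$
Next,
$$V\zeta_s(u)=\sum_kg'(\varepsilon_k)(M_su)_k^2+\langle g(\varepsilon),M_s^2u\rangle.$$
The first sum is bounded on the support of $\chi$ and tends to $\mathbb Eg'(\varepsilon_1)$ in probability. The second term tends to zero in $L^2$. Thus $\int(\chi V\zeta_s)^2p\to(\mathbb Eg'(\varepsilon_1))^2\le I\,\mathbb Eg(\varepsilon_1)^2$, which is bounded in $j$.

Let $E=\{|\xi_s|\le h\}$. Lemma 2.2 b), followed by the Cauchy–Schwarz inequality for the normal limit, gives
$$\int_E(w+w^2)\,p\le C_T\sqrt h+o(1),$$
with $C_T$ independent of $j$ and $h$. By (13), also $\int_Ep_t\le C_T\sqrt h+o_*(1)$. Applying Cauchy–Schwarz to the last three terms of (14), we get
$$\int_E|V\Psi|\le C'_Th^{1/4}+o_*(1).$$

By Lemma B.2, the right side of (12) is at most $C_T''h^{1/4}+o_*(1)$. The left side does not depend on $h$, so (10) follows.

### B.4. Proof of estimate (11)

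Constants in this subsection may depend on $j$ and $T$.

**Zeros near the true parameter.** For fixed $D$, Lemma 2.2 b) shows that
$$\Sigma_{r,D}=\sum_{s\in\mathcal Z(\mathcal R_ru),\ |s-r|\le D}|\xi_s'(\mathcal R_ru)|^{-1}$$
is bounded in probability, uniformly in $r$. Since $m\to\infty$, we can let $D=D_n\to\infty$ so slowly that $\sup_r\mathbb P(\Sigma_{r,D}>\sqrt m)\to0$. Define the event
$$\Omega_r=\{\chi(u)=1,\ |\tau_r(u)|\le T,\ \Sigma_{r,D}\le\sqrt m\},$$
and define $q^*$ by
$$\int Hq^*=\frac1m\int b(r)\,\mathbb E\big[H(\mathcal R_ru)\mathbf 1_{\Omega_r}\big]\,dr.$$
Then $q^*\le q$ and $\int q^*\to1-\delta_T$. On $\Omega_r$, the zeros with $|s-r|\le D$ contribute at most $2Tj/\sqrt m=o(1)$ to $W(\mathcal R_ru)$.

**Distant zeros.** For $|s-r|>D$, put
$$U=\xi_s\circ\mathcal R_r,\qquad \Psi=\chi\cdot\omega(\tau_r/T)\cdot w_t(\zeta_s\circ\mathcal R_r)\cdot p.$$
By (6), Fatou's lemma and (9), for any fixed $h>0$,
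$$\int Wq^*\le o(1)+(1+o(1))\int_{-T}^T\Big(\sup_{|s-r|>D}\ \sup_{\eta\le h}\int\pi_\eta(U)\Psi\Big)\,dt.\tag{15}$$

We check the hypotheses of Lemma B.2, with $V$ still the derivative along $M_sx$. The following estimates hold uniformly on the support of $\Psi$. There $|\tau_r|\le2T$ and $\Delta=o(1)$, and also $\varrho(r-s)=o(1)$. Hence
$$V\xi_r=\langle M_sx,M_rx\rangle+\langle x,M_rM_sx\rangle=o(1),\qquad V|M_rx|^2=O(\kappa).$$
It follows that $V\tau_r=o(1)$ and
$$|V\mathcal R_r(x)-M_sx|=|(V\tau_r)M_rx+\tau_rM_rM_sx|=o(1).$$
The gradient $\nabla\xi_s(x)=(M_s+M_s^\top)x$ is bounded on this support and is $2\kappa$-Lipschitz. Also $|\mathcal R_rx-x|=O(1)$. The chain rule and (7) give $VU=1+o(1)$. By (5), $U=\xi_s+o(1)$.

Next, $\nabla\zeta_s(x)$ has coordinates $g'(x_k-a_{n,k})(M_sx)_k+(M_s^\top g(x-a))_k$. On the support of $\Psi$, this gives
$$|V(\zeta_s\circ\mathcal R_r)(x)|\le C\big(1+|M_s^\top g(x-a)|\big).$$
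Therefore $|V\Psi|\le Hp$, where
$$H=C\big(1+|M_s^\top g(x-a)|+|\langle\lambda(x-a),M_sx\rangle|\big),\qquad \int H^2p=O(1).$$
By Cauchy–Schwarz,
$$\int_{\{|U|\le h\}}|V\Psi|\le C\,\mathbb P\big(|\xi_s(u)|\le h+o(1)\big)^{1/2}\le C\sqrt h+o(1).$$

Finally, Lemma 2.2 a) gives $\zeta_s(\mathcal R_ru)=\zeta_s(u)+o_P(1)$, because $\varrho(r-s)\to0$. Lemmas B.2 and 2.2 b) now yield
$$\sup_{\eta\le h}\int\pi_\eta(U)\Psi\le\mathbb E\big[\pi_h(X(0))\,w_t(Z_g(0))\big]+C\sqrt h+o(1),$$
uniformly in $r,s,t$. Insert this in (15), let $n\to\infty$ and then $h\to0$, and use $w_t\le\Lambda_t$. We obtain
$$\limsup_n\int Wq^*\le\int_{-T}^T\frac{\mathbb E\Lambda_t(\sigma_gX^*(0))}{\sqrt{2\pi}}\,dt=\int_{-T}^T\frac{e^{-t^2(I-\sigma_g^2)/2}}{\sqrt{2\pi}}\,dt.$$
As $j\to\infty$, $I-\sigma_g^2\to1$, so the right side tends to $1-\delta_T\le1$. This proves (11) and completes the proof of Lemma 2.1. ∎
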